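# A square-root law for the local minima of discrete Sliced Wasserstein losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sliced Wasserstein loss between two clouds of $n$ points in $\mathbb R^d$ is evaluated in practice with $p$ random projections. The resulting energy $\mathcal E_p$ is quadratic on each cell of a hyperplane arrangement, and its local minima correspond to the *stable* cells, those containing the minimiser of their quadratic. Tanguy, Flamary and Delon asked how likely a cell is to be stable. We answer this question in high dimension. For fixed $n$, any target with separated points and $d\ll p\le d^2/\log^4d$, with high probability $\mathcal E_p$ has $(p/d)^{(1/2+o(1))(n-1)d}$ local minima. To this precision, that is the square root of the number of cells. Adding projections therefore multiplies the local minima, even when the exact loss has no spurious one. In fixed dimension, we determine the mean number of local minima near non-degenerate critical points in general position as $p\to\infty$, and show that the total mean diverges for every target when $d\ge 2n-1$.

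## 1. Introduction

The Sliced Wasserstein (SW) distance [13, 2] compares probability measures through their one-dimensional projections, for which optimal transport reduces to sorting. It is a standard loss for fitting a point cloud to data. Write $\gamma_Y$ for the uniform measure on the rows of $Y\in\mathbb R^{n\times d}$, and $P_\theta$ for the map $x\mapsto\theta\cdot x$. Given a target $Z$, the loss and its Monte-Carlo approximation are
$$\mathcal E(Y)=\mathbb E_\theta\, \mathrm W_2^2(P_\theta\#\gamma_Y,P_\theta\#\gamma_Z),\qquad \mathcal E_p(Y)=\frac1p\sum_{i=1}^p \mathrm W_2^2(P_{\theta_i}\#\gamma_Y,P_{\theta_i}\#\gamma_Z),$$
where $\theta,\theta_1,\dots,\theta_p$ are independent and uniform on $\mathbb S^{d-1}$.

Tanguy, Flamary and Delon [16] compared these two landscapes. The global minima agree once $p>d$ [17], and $\mathcal E_p\to\mathcal E$ locally uniformly, but neither fact controls local minima. They identified the local minima of $\mathcal E_p$ with its stable cells, and left open the probability that a cell is stable [16, §6]. They also observed that Block Coordinate Descent (BCD) starts to succeed beyond a certain $p$, which could mean either that local minima become scarce or that they are seldom reached.

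Later work on SW landscapes has mostly concerned the exact loss [19, 18]. Vauthier, Korba and Mérigot [19, App. B] point out that the local convexity of a Monte-Carlo loss could hold an algorithm near an unstable critical point.

For smooth empirical risks, the landscape matches the population landscape once the sample size modestly exceeds the dimension, under non-degeneracy assumptions [10, 12]. Mean numbers of critical points of such risks are studied by Kac–Rice formulas [8, 9]. Wang, Díaz and Jiang [22] recently showed, also using Kac–Rice formulas, that benign population landscapes need not transfer to non-smooth empirical risks. We know of no previous count of the local minima of $\mathcal E_p$.

### Overview of Main Results

Let $N_p$ be the number of local minima of $\mathcal E_p$ and $M_p$ the number of cells.

**Theorem** (Theorem 3.1: square-root law). *Fix $n\ge2$ and let the target points be uniformly separated. If $p/d\to\infty$ and $p\le d^2/\log^4d$, then with probability tending to one,*
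$$\log N_p=(1+o(1))\,\frac{(n-1)d}{2}\log\frac pd,\qquad\text{hence}\qquad N_p=M_p^{1/2+o(1)}.$$

The lower bound needs no separation, and already gives exponentially many local minima when $p/d$ is a large constant. These minima lie near strict saddle points of $\mathcal E$ and are almost orthogonal to the target. In this range of $p$, the success of an algorithm thus cannot be explained by a scarcity of local minima.

**Theorem** (Corollary 4.2: fixed dimension). *As $p\to\infty$, a non-degenerate critical point $Y^*$ of $\mathcal E$ in general position carries on average $|\det(\frac{nd}2\nabla^2\mathcal E(Y^*))|^{-1}$ local minima of $\mathcal E_p$, whatever its index. If $d\ge2n-1$, then $\mathbb EN_p\to\infty$ for every target.*

Section 2 describes the cells and the saddle points, Section 3 proves the square-root law, and Section 4 treats fixed dimension.

The main difficulty is the high-probability lower bound, which a first moment cannot give. We count robust approximate minima by a second moment method, as Subag [14] does for critical points of spin glasses. We then amplify the probability by concentration, an idea of Frieze [6] that was used for stable spin configurations in [4, 11]. The second moment is controlled by a determinant inequality for permutation-equivariant functions of Gaussian vectors (Lemma 3.3), and by the jumps of the sorting map (Lemma 3.4).

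### Notations

- $m=n-1$, $D=md$, $\delta=d/p$ and $L=\log(p/d)$. We assume $n,d\ge2$ and $p\ge d$.
- $H=\{x\in\mathbb R^n:\sum_kx_k=0\}$, and $\mathcal H=H\otimes\mathbb R^d$ is the $D$-dimensional space of centred clouds.
- $\mathfrak S_n$ acts on $H$ by permuting coordinates. It fixes no non-zero vector, and only scalar matrices commute with it.
- $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the Frobenius norm and $\|\cdot\|_{\rm op}$ the operator norm.
- $\operatorname{gap}(x)=\min_{k\ne l}|x_k-x_l|$.
- $\phi(x,w)$ is the rearrangement of $w$ in the order of $x$, with ties broken by index.
- $c,C$ are positive constants that may change from line to line. They depend only on $n$ unless stated otherwise.

## 2. Cells, Saddle Points and Regular Directions

Throughout, $Z$ has distinct points and null events are discarded. Each energy is the sum of the energy between the centred clouds and a positive definite quadratic form in the difference of the barycentres. We may therefore work on $\mathcal H$ and normalise $Z\in\mathcal H$, $\|Z\|=1$.

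We call $Z$ *$s$-separated* if $|z_k-z_l|\ge s$ for $k\neq l$. For instance, $n$ independent Gaussian points are $n^{-1/2}$-separated after normalisation, with probability tending to one as $d\to\infty$.

### 2.1. Cell structure of $\mathcal E_p$

For a *configuration* $\sigma=(\sigma_1,\dots,\sigma_p)\in\mathfrak S_n^p$, let $q_\sigma(Y)=\frac1{np}\sum_i|(Y-\sigma_iZ)\theta_i|^2$. Then $\mathcal E_p=\min_\sigma q_\sigma$, and we call $\sigma$ *active* at $Y$ if it attains this minimum. Put $a_i=\sqrt d\,\theta_i$ and $S=\frac1p\sum_ia_ia_i^T$. If $Y_\sigma$ is the minimiser of $q_\sigma$, then
$$F_\sigma(Y):=\frac{nd}2\nabla q_\sigma(Y)=\frac1p\sum_i(Y-\sigma_iZ)a_ia_i^T=(Y-Y_\sigma)S.\tag{2.1}$$
One step of BCD replaces $Y$ by $Y_\sigma$ for an active $\sigma$.

The *cells* are the open regions cut out by the walls $\{\theta_i\cdot(y_k-y_l)=0\}$. On each cell a single $\sigma$ is active, and we write $F=F_\sigma$ there. The cell is *stable* if it contains $Y_\sigma$. The first claim below is [16, Theorem 3.2].

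**Lemma 2.1.** *The local minima of $\mathcal E_p$ are strict, and are exactly the points $Y_\sigma$ of the stable cells. Moreover, $(p/d)^{D-m}\le M_p\le(Cp/d)^D$.*

*Proof.* A local minimum minimises every active $q_\sigma$. On a wall, two active configurations differ by one transposition and have different gradients, so no local minimum lies there. Inside a cell, $\mathcal E_p$ is a strictly convex quadratic.

Any $h\ge D$ hyperplanes cut $\mathbb R^D$ into at most $(eh/D)^D$ regions, which gives the upper bound. The hyperplanes $\theta_i^\perp$ cut $\mathbb R^d$ into at least $\binom{p-1}{d-1}\ge(p/d)^{d-1}$ regions. The $m$ vectors $y_k-y_n$ can be placed in these regions independently, which gives the lower bound. ∎

### 2.2. A manifold of saddle points of $\mathcal E$

Let $g\sim\mathcal N(0,I_d)$. By homogeneity, the gradient formula of [2] for clouds with distinct points reads
$$\tfrac{nd}2\nabla\mathcal E(Y)=Y-\Psi(Y),\qquad\Psi(Y)=\mathbb E[\phi(Yg,Zg)g^T].$$
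Suppose $d\ge2m$, and fix an $m$-dimensional subspace $\mathcal Z\subset\mathbb R^d$ containing the target points. Let
$$\mathcal M=\{U\in H\otimes\mathcal Z^\perp:\ UU^T=I_H\}.$$
Its elements are regular simplices orthogonal to the target. For $U\in\mathcal M$, the vector $x=Ug$ is standard Gaussian in $H$. It is independent of the projection $g_{\mathcal Z}$, and hence of $w=Zg$. Since $\phi(\tau x,w)=\tau\phi(x,w)$ for $\tau\in\mathfrak S_n$ and almost every $x$,
$$\mathbb E_x\,\phi(x,w)=0,\qquad\mathbb E_x[\phi(x,w)x^T]=\omega(w)I_H\tag{2.2}$$
for a positively 1-homogeneous function $\omega$.

Set $b_0=\mathbb E\,\omega(w)$ and $\mathcal S=b_0\mathcal M$. By compactness, $\langle x,\phi(x,w)\rangle=\max_\tau\langle x,\tau w\rangle\ge c|x||w|$ on $H\times H$. Thus $c\le b_0\le m^{-1/2}$.

**Proposition 2.2.** *Every point of $\mathcal S$ is a critical point of $\mathcal E$, with a direction of negative curvature.*

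*Proof.* Equation (2.2) gives $\Psi(b_0U)=b_0U$. Let $\alpha\in H$ and $e\in\mathcal Z$ be unit vectors. Differentiating the Gaussian density of $x$,
$$\frac{\rm d}{{\rm d}t}\Big|_{t=0}\alpha^T\Psi(b_0U+t\alpha e^T)e=\frac{\mathbb E[\omega(w)(e\cdot g)^2]}{b_0}.$$
By homogeneity, $\mathbb E[\omega(w)|g_{\mathcal Z}|^2]=(m+1)b_0$. The derivative is therefore at least $1+1/m$ for some $e$, and $\mathcal E$ has negative curvature along $\alpha e^T$. ∎

For $Y\in\mathcal S$ we have $\mathrm W_2^2(\gamma_Y,\gamma_Z)=(1+mb_0^2)/n$. This exceeds the error $1/n$ obtained by collapsing every point to the barycentre.

### 2.3. Regular directions

From here to the end of Section 3 we assume
$$Kd\le p\le d^2/\log^4d,\tag{2.3}$$
where the large constant $K$ is chosen last. Thus $d$ and $L$ are large, $L\le\log d$ and $1/\delta\le d$.

Write $\theta_i=g_i/|g_i|$, where the $g_i$ are the rows of a standard Gaussian matrix $A\in\mathbb R^{p\times d}$. Let $A_I$ be the submatrix with rows in $I$. Define $G_\sigma$ and $G$ as $F_\sigma$ and $F$, with $g_i$ in place of $a_i$ in the sum (2.1). We call $A$ *regular* if:

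- **(R1)** $d/2\le|g_i|^2\le2d$ for all $i$, and $\frac12I\preceq\frac1pA^TA\preceq2I$.
- **(R2)** $\|A_I\|_{\rm op}^2\le C_0(d+|I|L)$ for all $I$.
- **(R3)** $\#\{i:|u\cdot g_i|\le t\}\le2pt+C_0dL$ for all unit vectors $u$ and all $t>0$.
- **(R4)** $\|F_\sigma(Y)-G_\sigma(Y)\|\le C_0\delta$ whenever $\|Y\|\le4$ and $\sigma$ is the configuration of a cell.

**Lemma 2.3.** *For a suitable $C_0=C_0(n)$, property (R2) fails with probability at most $pe^{-d}$, and $A$ is regular with probability at least $1-C/d$.*

The proof is in Appendix A. Property (R1) gives $\frac14I\preceq S\preceq4I$.

We record two consequences of (R2). First, for $\|Y\|\le5$ and any $\sigma$ and $I$, the Cauchy–Schwarz inequality gives
$$\Big\|\frac1p\sum_{i\in I}(Y-\sigma_iZ)g_ig_i^T\Big\|\le C\Big(\delta+\frac{|I|L}p\Big).\tag{2.4}$$
Under (R1), this also holds with $a_i$ in place of $g_i$. Second, let $j_0=\lceil d/L\rceil$. Applying (R2) to sets of size $j_0$ shows that for every $V\in\mathcal H$,
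$$\#\{i:|Vg_i|>\sqrt{3C_0L}\,\|V\|\}<j_0.\tag{2.5}$$

## 3. The Number of Local Minima in High Dimension

**Theorem 3.1** (Square-root law). *Let $n\ge2$ and $s>0$. There are constants $K,C$, depending only on $n$ and $s$, with the following property. If (2.3) holds and $Z$ is $s$-separated, then with probability at least $1-C/d$,*
$$\tfrac12DL-Cd\sqrt L\ \le\ \log N_p\ \le\ \tfrac12DL+Cd\log L.$$
*The lower bound holds without the separation assumption, with constants depending only on $n$. It is achieved by local minima in disjoint balls that BCD cannot leave, all within distance $C\sqrt L\,\delta$ of $\mathcal S$.*

With Lemma 2.1, this shows that a uniformly chosen cell is stable with probability
$$N_p/M_p=(d/p)^{(n-1)d/2}\,e^{O(d\sqrt L)}.$$

**Remark.** The proof also applies to Gaussian directions, for which (R4) is not needed. For $n=2$, $\mathcal E_p$ is the amplitude loss $\frac1p\sum_i(|\theta_i\cdot y|-|\theta_i\cdot z|)^2$ of real phase retrieval, and BCD is the method of alternating projections. The exact loss then has only the minima $\pm z$, while the algorithm has $(p/d)^{(1/2+o(1))d}$ attracting fixed points. Stagnation points of the complex version were studied by Waldspurger [21]; our result does not cover that version.

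### 3.1. The upper bound

In this subsection, constants may depend on $s$. In Steps 1 and 2, $A$ is regular.

— *Step 1: Local minima are bounded and have separated points.*

Let $Y$ be a local minimum, so that $YS=\frac1p\sum_i\phi(Ya_i,Za_i)a_i^T$. Pairing with $Y$ and using Cauchy–Schwarz gives $\sum_i|Ya_i|^2\le\sum_i|Za_i|^2$, hence $\|Y\|\le4$. For $u=y_k-y_l$, which is non-zero, the same equation gives
$$4|u|^2\ge u^TSu\ge\frac1p\sum_i|u\cdot a_i|\operatorname{gap}(Za_i).$$
By (R3) with $t=1/(8n^2)$, at least half of the terms exceed $c|u|$. Thus $|y_k-y_l|\ge c$.

— *Step 2: Reduction to a volume.*

Let $I_1=\{i:\operatorname{gap}(Yg_i)\le L\delta\}$. By Step 1 and (R3), $|I_1|\le CdL$. Suppose $\|Y'-Y\|\le2\delta$. By (2.5), the vectors $Y'g_i$ and $Yg_i$ have the same order, except for $i\in I_1$ and fewer than $j_0$ other indices. This has two consequences.

First, the number of cells meeting this ball is at most
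$$(CL)^D\binom p{j_0}(n!)^{j_0}\le L^{Cd},$$
where the first factor counts the regions cut out by the walls indexed by $I_1$.

Second, (R4) and (2.4) give $\|G(Y')\|\le t:=CL^2\delta$ almost everywhere in the ball.

Each cell contains at most one local minimum, so the $\delta$-balls around the local minima overlap at most $L^{Cd}$ times. Each has volume at least $(c\delta^2/d)^{D/2}$. Therefore
$$N_p\le L^{Cd}(d/\delta^2)^{D/2}\operatorname{vol}\{Y:\|Y\|\le5,\ \|G(Y)\|\le t\}.\tag{3.1}$$

— *Step 3: The probability of a small gradient.*

Fix $Y$ with $\|Y\|\le5$. Put $r_i=Yg_i-\phi(Yg_i,Zg_i)$, $R=\frac1p\sum_ir_ir_i^T$ and $d_1=d-2m$. Condition on the projections of the $g_i$ on a $2m$-dimensional space containing $\mathcal Z$ and the rows of $Y$. The remaining $d_1$ columns of $G(Y)$ are independent with law $\mathcal N(0,R/p)$. The inequality $\mathbf 1_{\|G\|\le t}\le\exp(\frac d2-\frac d{2t^2}\|G\|^2)$ bounds the conditional probability of $\{\|G(Y)\|\le t\}$ by
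$$e^{d/2}\det(I+\delta R/t^2)^{-d_1/2}\le L^{Cd}\det(I+R/\delta)^{-d_1/2}.$$

Let $Y_\perp$ be the projection of the rows of $Y$ on $\mathcal Z^\perp$, and let $\alpha\in H$ be a unit vector. Given $(g_i)_{\mathcal Z}$, the variable $\alpha\cdot r_i$ equals the Gaussian $\alpha^TY_\perp g_i$ minus one of at most $n!$ known numbers. Hence $|\alpha\cdot r_i|\ge c|Y_\perp^T\alpha|$ with probability at least $1/2$. It follows that $\alpha^TR\alpha\ge c|Y_\perp^T\alpha|^2$ with probability at least $1-e^{-cp}$.

Under (R1) we have $\|R\|_{\rm op}\le C$. A $\sqrt\delta$-net in $\alpha$ then gives $R+\delta I\succeq c(Y_\perp Y_\perp^T+\delta I)$, outside an event of probability $d^Ce^{-cp}$. Thus
$$\mathbb P\big(\text{(R1)},\ \|G(Y)\|\le t\big)\le L^{Cd}\det(I+Y_\perp Y_\perp^T/\delta)^{-d_1/2}+d^Ce^{-cp}.$$

— *Step 4: Integration.*

Identify $H$ with $\mathbb R^m$. The determinant is at least $\prod_j(1+h_j^2/\delta)$, where $h_j$ is the distance from row $j$ of $Y$ to the span of $\mathcal Z$ and the earlier rows. This span has codimension at least $d_1$. Integrating the rows in reverse order, each contributes at most
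$$C\delta^{d_1/2}\,|\mathbb S^{d_1-1}|\int_0^{5/\sqrt\delta}\frac{u^{d_1-1}\,{\rm d}u}{(1+u^2)^{d_1/2}}\le(C\delta/d)^{d/2}.$$
Equation (3.1) now gives $\mathbb E[N_p\mathbf 1_{\rm regular}]\le L^{Cd}\delta^{-D/2}$. The term containing $e^{-cp}$ is negligible because $p/(dL)$ is large. Markov's inequality proves the upper bound. ∎

### 3.2. Traps

We look for local minima near points where the gradient is small and no projection is close to a tie. Given a constant $C_2$, call $Y_0$ a *trap* for $A$ if
$$\|Y_0\|\le2,\qquad\|G(Y_0)\|\le2\sqrt n\,\delta,\qquad\operatorname{gap}(Y_0g_i)\ge C_2\sqrt L\,\delta\ \text{ for all }i.$$
A trap produces a local minimum even after $j_0$ directions have been replaced.

**Lemma 3.2.** *There are constants $C_1,C_2$ with the following property. Let $A$ be regular, let $A'$ satisfy (R2), and suppose they differ in at most $j_0$ rows. If $Y_0$ is a trap for $A'$, then the closed ball $B$ of radius $C_1\delta$ around $Y_0$ is invariant under BCD for $A$. It contains a local minimum of the energy $\mathcal E_p$ defined by $A$.*

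*Proof.* Let $\sigma^0$ be the configuration of a cell of $A$ whose closure contains $Y_0$. On the unchanged rows, it agrees with the configuration of $Y_0$ for $A'$. Applying (2.4) to $A$ and to $A'$, and then (R4), gives $\|F_{\sigma^0}(Y_0)\|\le C\delta$.

Take $C_2>\sqrt{6C_0}\,C_1$, and let $\sigma$ be active at some $Y\in B$. By (2.5) and the gap condition, $\sigma$ and $\sigma^0$ differ in at most $2j_0$ rows. So $\|F_\sigma(Y_0)\|\le C\delta$ by (2.4), with $C$ independent of $C_1$ and $C_2$. By (2.1), $\|Y_\sigma-Y_0\|\le4C\delta$. Choosing $C_1>4C$ places $Y_\sigma$ in the interior of $B$.

Now let $Y$ minimise $\mathcal E_p$ on $B$. Since $\mathcal E_p(Y_\sigma)\le q_\sigma(Y_\sigma)\le\mathcal E_p(Y)$, the interior point $Y_\sigma$ is also a minimiser on $B$. ∎

### 3.3. A weighted count of traps

Let $x$ and $w$ be as in Section 2.2, and let $\kappa=C_3\sqrt L\,\delta$. Define
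$$\beta=\mathbb P(\operatorname{gap}(x)<\kappa)\le C\kappa,\qquad\chi(x)=\frac{\mathbf 1_{\operatorname{gap}(x)\ge\kappa}}{1-\beta},\qquad b=\frac1m\mathbb E[\chi(x)\langle x,\phi(x,w)\rangle].$$
We have $|b-b_0|\le C\kappa$, so we can fix $C_3$ such that $bC_3\ge C_2$.

The residual $r(x,w)=bx-\phi(x,w)$ is equivariant in $x$, and $\chi$ is invariant. By the choice of $b$,
$$\mathbb E_x[\chi r]=0,\qquad\mathbb E[\chi\,rx^T]=0,\qquad\mathbb E[\chi\,rr^T]=vI_H\tag{3.2}$$
for some $v\le C$.

For $w\ne0$, the map $\phi(\cdot,w)$ is piecewise constant and non-zero. By compactness, its Gaussian $L^2$ distance to the linear maps is at least $c|w|$. Since $\mathbb E|(\chi-1)r|^2\le C\sqrt\kappa$, we get
$$\mathbb E_w\operatorname{dist}_{L^2}\big(\chi\,r(\cdot,w),\ \text{linear maps}\big)^2\ge c.\tag{3.3}$$
In particular $v\ge c$.

For $U\in\mathcal M$, put $x_i=Ug_i$, $r_i=r(x_i,Zg_i)$ and $R=\frac1p\sum_ir_ir_i^T$. Let $G^\perp$ consist of the $d_1=d-2m$ columns of $G(bU)=\frac1p\sum_ir_ig_i^T$ orthogonal to $\mathcal Z$ and to the rows of $U$. Define the weight
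$$\Lambda(U)=\prod_i\chi(x_i)\cdot\det(I+R/\delta)^{d_1/2}\exp\Big(-\frac p{2\delta}\|G^\perp\|^2\Big).$$
Gaussian integration gives $\mathbb E\Lambda(U)=1$.

Under the probability measure $\Lambda(U)\mathbb P$, the pairs $(x_i,(g_i)_{\mathcal Z})$ are independent, with their law tilted by $\chi$. Given these pairs, the columns of $G^\perp$ are centred Gaussians with covariance at most $(\delta/p)I$. By (3.2), the other $2m$ columns are averages of independent centred vectors. Hence
$$\mathbb E[\Lambda(U)\|G(bU)\|^2]\le m\delta^2+C/p\le n\delta^2.$$

Let $\eta\in(0,1)$ be a constant fixed below. Let $\mathcal T_U$ be the event that $bU$ is a trap and $\|R-vI\|_{\rm op}\le\eta v$. Markov's and Chebyshev's inequalities give $\mathbb E[\Lambda(U)\mathbf 1_{\mathcal T_U}]\ge1/2$. With ${\rm d}U$ the uniform probability on $\mathcal M$, set $X=\int\Lambda(U)\mathbf 1_{\mathcal T_U}\,{\rm d}U$. Then
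$$\mathbb EX\ge\tfrac12,\qquad\Lambda(U)\mathbf 1_{\mathcal T_U}\le e^{Cd\sqrt L}\,\delta^{-D/2}.\tag{3.4}$$

### 3.4. Two decorrelation estimates

For an operator $T$ on $H$ with $\|T\|_{\rm op}<1$, let
$$\Phi(T)=-\log\det(I-TT^T)=-\log\det\begin{pmatrix}I&T\\T^T&I\end{pmatrix}.$$
This function is convex and increasing in the singular values of $T$. It satisfies $\Phi(T)\ge\|T\|^2$, and $\Phi(T)\le2\|T\|^2$ when $\|T\|\le1/2$.

Let $x,x'$ be jointly Gaussian, each standard in $H$, and independent of $w$. Write $Q=\mathbb E[xx'^T]$ and assume $0<\|Q\|_{\rm op}<1$. The classical maximal correlation theorem [7] controls the largest correlation between functions of $x$ and of $x'$. We need to control the whole determinant, and equivariance makes this possible.

**Lemma 3.3.** *Let $f:H\to H$ be Gaussian square-integrable, with $f(\tau x)=\tau f(x)$ almost everywhere for all $\tau\in\mathfrak S_n$. Let $mc_k$ be the squared norm of its Hermite component of degree $k$. Then*
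$$\mathbb E[f(x)f(x')^T]=\sum_{k\ge1}c_k\|Q\|_{\rm op}^{k-1}\,T_k,\qquad\text{with }\Phi(T_k)\le\Phi(Q).$$

*Proof.* Let $J_k\alpha\in H^{\otimes k}$ be the normalised Hermite coefficient of degree $k$ of $\alpha\cdot f$. The covariance equals $\sum_kJ_k^TQ^{\otimes k}J_k$. Equivariance gives $J_k\tau=\tau^{\otimes k}J_k$, so $J_0=0$ and $J_k^TJ_k=c_kI$.

If $c_k=0$, take $T_k=0$. Otherwise $J=J_k/\sqrt{c_k}$ is an isometry, and we set $T_k=\|Q\|_{\rm op}^{1-k}J^TQ^{\otimes k}J$. Then
$$T_kT_k^T\preceq\|Q\|_{\rm op}^{2-2k}J^T(QQ^T)^{\otimes k}J\preceq J^T(QQ^T\otimes I)J.$$
Put $B=I-QQ^T$. Jensen's inequality, applied to each vector of an eigenbasis of $J^T(B\otimes I)J$, gives
$$-\Phi(T_k)\ge\log\det\big(J^T(B\otimes I)J\big)\ge\operatorname{tr}\big(J^T(\log B\otimes I)J\big).$$
The partial trace of $JJ^T$ over the last $k-1$ factors commutes with $\mathfrak S_n$ and has trace $m$, so it equals $I_H$. The right-hand side is therefore $\operatorname{tr}\log B=-\Phi(Q)$. ∎

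Let $\rho_1\ge\dots\ge\rho_m$ be the square roots of the eigenvalues of $I-QQ^T$. The next lemma uses the jumps of $\phi$ to separate the two residuals even when $x$ and $x'$ are strongly correlated.

**Lemma 3.4.** *For every unit vector $(\alpha,\alpha')\in H\times H$, the variable $h=\alpha\cdot r(x,w)+\alpha'\cdot r(x',w)$ satisfies $\mathbb P(|h|\ge c)\ge c\rho_1$.*

*Proof.* By symmetry, assume $|\alpha'|\ge1/2$. Write $x'=Q^Tx+(I-Q^TQ)^{1/2}\xi$, with $\xi$ standard Gaussian and independent of $(x,w)$. Let $u\in H$ be a unit eigenvector of $(I-Q^TQ)^{1/2}$ with eigenvalue $\rho_1$. We have
$$\sum_{k<l}(u_k-u_l)^2(\alpha'_k-\alpha'_l)^2=n\sum_ku_k^2\alpha_k'^2+|\alpha'|^2+2(u\cdot\alpha')^2\ge\tfrac14.$$
So there are $k,l$ with $u_k-u_l\ge c$ and $|\alpha'_k-\alpha'_l|\ge c$. Since $\|Z\|=1$, there is also a rank $j$ at which the order statistics of $w$ satisfy $\mathbb P(w_{(j+1)}-w_{(j)}\ge c)\ge c$.

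For a small constant $t>0$, consider the event on which:

- $x'_k$ and $x'_l$ have ranks $j$ and $j+1$, with $x'_l-x'_k<t\rho_1(u_k-u_l)$;
- all other consecutive gaps of $x'$ exceed $1$, and $|x'|\le C$;
- $w_{(j+1)}-w_{(j)}\ge c$ and $|\xi\cdot u|\le C$.

Given a bounded $x'$, the variable $\xi\cdot u$ is Gaussian with bounded mean and variance. The event therefore has probability at least $ct\rho_1$.

On this event, the shift $\xi\mapsto\xi+tu$ exchanges the ranks of $k$ and $l$ and no others. It changes $h$ by at least $c^2-bt$, which exceeds $c^2/2$ for small $t$. So $|h|\ge c^2/4$ either before or after the shift. The shift changes the Gaussian density by a bounded factor on this event, and the claim follows. ∎

### 3.5. The second moment

**Proposition 3.5.** *For a suitable constant $\eta$, we have $\mathbb EX^2\le d^C$.*

*Proof.* — *Step 1: Reduction to the overlap.*

For independent uniform $U,U'\in\mathcal M$, the overlap $Q=UU'^T$ is distributed as an $m\times m$ corner of a Haar matrix in $O(d-m)$. Its density on $\{\|Q\|_{\rm op}<1\}$ is proportional to $\det(I-QQ^T)^{(d-3m-1)/2}$ [5, Ch. 7]. Integrating over $\|Q\|\le d^{-1/2}$ bounds the normalising constant, so this density is at most
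$$d^Ce^{-(d-3m-1)\Phi(Q)/2}=d^C\prod_j\rho_j^{d-3m-1}.\tag{3.5}$$
Let $\mathcal K(Q)=\mathbb E[\Lambda(U)\Lambda(U')\mathbf 1_{\mathcal T_U}\mathbf 1_{\mathcal T_{U'}}]$. It suffices to bound the product of $\mathcal K(Q)$ and (3.5) by $d^C$.

Primes will refer to $U'$. Define
$$\hat\Gamma=\frac1p\sum_ir_ir_i'^T,\qquad\mathbf R=\begin{pmatrix}R&\hat\Gamma\\\hat\Gamma^T&R'\end{pmatrix},\qquad\Delta=\frac{\det(\mathbf R+\delta I)}{\det(R+\delta I)\det(R'+\delta I)}\le1.$$
Let $\mathcal D$ be the event that $R$ and $R'$ are both within $\eta v$ of $vI$ in operator norm.

Condition on the projections of the $g_i$ on the span of $\mathcal Z$ and the rows of $U,U'$. In the exponentials, keep only the remaining $d-3m$ columns, whose joint laws are independent $\mathcal N(0,\mathbf R/p)$. Integrating them gives
$$\mathcal K(Q)\le d^C\,\mathbb E\Big[\prod_i\chi(x_i)\chi(x_i')\;\Delta^{-d/2}\,\mathbf 1_{\mathcal D}\Big].\tag{3.6}$$
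On $\mathcal D$, the Schur complement formula gives
$$\Delta\ge c\,(\lambda_{\min}(\mathbf R)+\delta)^m.\tag{3.7}$$
Finally, put $\zeta=\mathbb E[\chi(x)\chi(x')]=1+O(\kappa)$.

— *Step 2: Large overlaps, $\|Q\|_{\rm op}>1-\varepsilon$.*

The constants in this step do not depend on $\varepsilon$ or $\eta$.

If $\rho_1\le L^2\delta$, then $\delta\ge\rho_1^{3/2}$, and (3.7) gives $\Delta\ge c\rho_1^{3m/2}$.

If $\rho_1>L^2\delta$, apply Lemma 3.4 and the binomial Chernoff bound on a $c\sqrt{\rho_1}$-net of the unit sphere of $H\times H$. Since $\|\mathbf R\|_{\rm op}\le C$ on $\mathcal D$, we get $\lambda_{\min}(\mathbf R)\ge c\rho_1$ there, outside an event of probability at most $d^Ce^{-cdL^2}$. The integrand in (3.6) is at most $e^{CdL}$, so that event contributes at most $1$ to the expectation.

In both cases,
$$\mathcal K(Q)\le d^C\big(1+C^d\rho_1^{-3D/4}\zeta^p\big).$$

Given $x$, each difference $x'_k-x'_l$ has variance at least $2\rho_m^2$. Hence $\zeta\le1+C\kappa\min(1,\kappa/\rho_m)$. If $\rho_m\ge L\delta$, this gives $\zeta^p\le C^d$. Otherwise $\zeta^p\le e^{Cd\sqrt L}\le\rho_m^{-d/10}$.

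The density (3.5) is at most $d^C\rho_1^{3D/4}\rho_m^{d/5}$. Its product with $\mathcal K(Q)$ is thus at most $d^C(1+(C\rho_m^{1/10})^d)$. Since $\rho_m^2\le2\varepsilon$, we can fix $\varepsilon=\varepsilon(n)$ so that $C\rho_m^{1/10}\le1$.

— *Step 3: Moderate overlaps, $\|Q\|_{\rm op}\le1-\varepsilon$.*

Let $\varphi_Q$ be the density of $(x,x')$, and let $B=\{\operatorname{gap}<\kappa\}$. Since $B=-B$,
$$(1-\beta)^2(\zeta-1)=\tfrac12\iint_{B\times B}(\varphi_Q+\varphi_{-Q}-2\varphi_0)\le C\kappa^2\|Q\|^2.\tag{3.8}$$
Here we used that the second derivatives of $\varphi_Q$ in $Q$ are bounded by $Ce^{-c(|x|^2+|x'|^2)}$, and that $B$ is a union of slabs of width $O(\kappa)$.

The expectation in (3.6) equals $\zeta^p\,\tilde{\mathbb E}[\Delta^{-d/2}\mathbf 1_{\mathcal D}]$, where under $\tilde{\mathbb P}$ the rows are independent and tilted by $\chi(x)\chi(x')/\zeta$.

Apply Lemma 3.3 to $f=\chi\,r(\cdot,w)$ and average over $w$. The averaged coefficients $c_k$ sum to $v/(1-\beta)$. By (3.3), a fraction at least $c_*=c_*(n)>0$ of this sum comes from degrees $k\ge2$. The set $\{\Phi\le\Phi(Q)\}$ is compact, convex and contains $0$. Therefore
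$$\tilde{\mathbb E}\hat\Gamma=\frac{v(1-c_*\varepsilon)}{(1-\beta)\zeta}\,T_*,\qquad\text{with }\Phi(T_*)\le\Phi(Q).$$
Fix $\eta=c_*\varepsilon/4$. For $\kappa$ small, we can write
$$T_1:=\frac{\hat\Gamma}{(1-\eta)v}=\lambda T_*+\Xi,\qquad0\le\lambda\le1-2\eta,$$
where $\Xi$ is an average of independent centred subexponential matrices. Bernstein's inequality gives $\tilde{\mathbb P}(\|\Xi\|>t)\le Ce^{-cpt^2}$ for $t\le1$.

We have $\Delta=e^{-\Phi(T)}$ with $T=(R+\delta I)^{-1/2}\hat\Gamma(R'+\delta I)^{-1/2}$. On $\mathcal D$, the singular values of $T$ are at most those of $T_1$. If $\|\Xi\|\le\eta$, convexity yields
$$\Phi(T)\le\lambda\Phi(Q)+(1-\lambda)\,\Phi\Big(\frac\Xi{1-\lambda}\Big)\le\lambda\Phi(Q)+C\|\Xi\|^2.$$
Since $p/d$ is large, $\tilde{\mathbb E}[e^{Cd\|\Xi\|^2}\mathbf 1_{\|\Xi\|\le\eta}]\le C$. By (3.7), the event $\|\Xi\|>\eta$ contributes at most $e^{CdL-cp}\le1$. Combining these bounds with (3.8),
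$$\mathcal K(Q)\le d^C\exp\Big(\big(Cp\kappa^2+\tfrac12\lambda d\big)\Phi(Q)\Big)\le d^Ce^{d\Phi(Q)/2},$$
because $p\kappa^2/d=C_3^2L\delta$ is small. As $\Phi(Q)\le C$ in this regime, the product with (3.5) is at most $d^C$. ∎

### 3.6. The lower bound

By (3.4), Proposition 3.5 and the Paley–Zygmund inequality, $\mathbb P(X\ge1/4)\ge d^{-C}$. Let $\mathcal A$ be the set of matrices satisfying both $X\ge1/4$ and (R2). By Lemma 2.3, we still have $\mathbb P(\mathcal A)\ge d^{-C}$.

Let $A'\in\mathcal A$. By (3.4), the set of $U$ for which $bU$ is a trap has measure at least $e^{-Cd\sqrt L}\delta^{D/2}$. If $\|U-U'\|\le t$, then $I-QQ^T\preceq t^2I$. So by (3.5), a ball of radius $t$ in $\mathcal M$ has measure at most $d^Ct^{m(d-3m-1)}$. A maximal family of traps $bU$ at mutual distances greater than $2C_1\delta$ therefore has at least
$$e^{-Cd\sqrt L}\,\delta^{-D/2}$$
elements.

For any product probability on $p$ coordinates, the Hamming distance to a set $\mathcal A$ is at least $j$ with probability at most $e^{-j^2/p}/\mathbb P(\mathcal A)$ [15, Prop. 2.1.1]. We apply this to the rows of $A$. By (2.3), $j_0^2/p\ge\log^2d$. Hence, with probability at least $1-C/d$, the matrix $A$ is regular and differs in fewer than $j_0$ rows from some $A'\in\mathcal A$.

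Lemma 3.2 turns the separated traps of $A'$ into disjoint BCD-invariant balls, each containing a local minimum of $\mathcal E_p$. Since $|b-b_0|\le C\kappa$, these balls lie within distance $C\sqrt L\,\delta$ of $\mathcal S$. This completes the proof of Theorem 3.1. ∎

## 4. The Number of Local Minima in Fixed Dimension

We now fix $n$, $d$ and $Z$, and let $p\to\infty$. Constants may depend on everything except $p$.

Say that $Y\in\mathcal H$ is in *general position* if the vectors $y_k-y_l$, $k<l$, are non-zero and pairwise non-parallel, and none is parallel to a difference of two target points. This is an open dense condition, and it holds on $\mathcal S$.

Write $F(Y)=\frac1p\sum_i\xi_Y(\theta_i)$, where $\xi_Y(\theta)=d\,(Y\theta-\phi(Y\theta,Z\theta))\theta^T$. The mean of $\xi_Y$ is $Y-\Psi(Y)$. Let $\Sigma(Y)$ be its covariance and $\varphi_Y$ the density of $\mathcal N(0,\Sigma(Y))$. Let $N_p(B)$ count the local minima in $B$.

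The next result is a formula of Kac–Rice type [1]. The Hessian of $\mathcal E$ does not appear in it, because the Jacobian of $F$ is close to $1$ on every cell.

**Theorem 4.1.** *Let $Y_0$ be in general position, and let $B$ be a sufficiently small open ball around $Y_0$. Then $\Sigma$ is invertible on $\overline B$. With $x_Y=\sqrt p\,(Y-\Psi(Y))$,*
$$\mathbb EN_p(B)=p^{D/2}\int_B\Big(\varphi_Y(x_Y)+o(1)\,e^{-c\|x_Y\|^2}\Big){\rm d}Y+o(1),$$
*where the error inside the integral is uniform in $Y$.*

*Proof.* — *Step 1: Smoothing.*

The map $\xi_{Y_0}$ is smooth away from finitely many hyperplanes. Suppose that $\langle V,\xi_{Y_0}\rangle$ is locally constant there, for some $V\in\mathcal H$. On each region it is then a quadratic form proportional to $|\theta|^2$. By general position, the two forms on either side of a generic point of $(y_k-y_l)^\perp$ differ by
$$\pm d\,\big((v_k-v_l)\cdot\theta\big)\big((z_i-z_j)\cdot\theta\big),\qquad i\ne j.$$
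This is a multiple of $|\theta|^2$ only if $v_k=v_l$. Hence $V=0$.

It follows that $\Sigma(Y_0)$ is invertible, and $\Sigma$ is continuous near $Y_0$ by dominated convergence. It also follows that the images of the differentials of $\xi_{Y_0}$ span $\mathcal H$. So the map $(\theta_1,\dots,\theta_D)\mapsto\sum_j\xi_Y(\theta_j)$ is a submersion on a small open set, on which all orderings are constant, for every $Y\in\overline B$.

Decompose the law of $D$ directions as $\lambda\nu_1+(1-\lambda)\nu_0$, where $\lambda>0$ and $\nu_1$ has a smooth density compactly supported in that set. Split the directions into blocks of size $D$, with fewer than $D$ left over. Call a block *smooth* if it is drawn from $\nu_1$. The sum over a smooth block has a smooth compactly supported density, depending smoothly on $Y$. Its characteristic function is thus at most $(1+c|t|^2)^{-1}$ in modulus.

Let $\mathcal G$ be the event that there are at least $\lambda p/(2D)$ smooth blocks. Its complement has probability at most $Ce^{-cp}$, and contributes $o(1)$ to $\mathbb EN_p$ by Lemma 2.1.

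— *Step 2: A local limit theorem.*

Let $f_{p,Y}$ be the density of $\sqrt p\,(F(Y)-\mathbb EF(Y))$ restricted to $\mathcal G$. Its Fourier transform is bounded by $(1+c|t|^2/p)^{-cp}$. For large $p$, these densities are therefore uniformly bounded and uniformly Lipschitz.

Hoeffding's inequality gives Gaussian tails, and the Lipschitz bound then gives $f_{p,Y}(x)\le Ce^{-c\|x\|^2}$. The central limit theorem, applied along convergent sequences in $\overline B$, and equicontinuity show that $f_{p,Y}-\varphi_Y\to0$ uniformly in $x$ and $Y$. After decreasing $c$,
$$|f_{p,Y}(x)-\varphi_Y(x)|\le o(1)\,e^{-c\|x\|^2}.$$

— *Step 3: Counting.*

Let $V_\varepsilon$ be the volume of $\{Y\in B:\|F(Y)\|\le\varepsilon\}$ divided by that of an $\varepsilon$-ball. On each cell, $F$ is affine with Jacobian $J=(\det S)^m$, and $J\le1$ because $\operatorname{tr}S=d$. Each cell contributes at most $1$ to $JV_\varepsilon$. As $\varepsilon\to0$, its contribution tends to $1$ if $Y_\sigma$ lies in both the cell and $B$. It tends to $0$ if $Y_\sigma$ is outside the closure of their intersection.

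The boundary cases do not matter. Indeed, the walls meeting $\overline B$ are determined by the directions outside the smooth blocks. Conditionally on the block types and on all directions except one smooth block, $F(Y)$ has density at most $Cp^D$. For fixed $p$, the $t$-neighbourhood of the walls and of $\partial B$ therefore contributes $O(t)$ to $\mathbb E[\mathbf 1_{\mathcal G}V_\varepsilon]$, uniformly in $\varepsilon$.

Dominated convergence now gives
$$\mathbb E[\mathbf 1_{\mathcal G}N_p(B)]=\lim_{\varepsilon\to0}\mathbb E[\mathbf 1_{\mathcal G}JV_\varepsilon],\qquad\lim_{\varepsilon\to0}\mathbb E[\mathbf 1_{\mathcal G}V_\varepsilon]=p^{D/2}\int_Bf_{p,Y}(-x_Y)\,{\rm d}Y.$$
Changing one block alters $S$ by $O(1/p)$. By the same conditional density bound and Hoeffding's inequality, the event $\|S-I\|>p^{-1/4}$ contributes at most $Cp^De^{-c\sqrt p}$ to either expectation. Outside this event $J=1+o(1)$, and Step 2 concludes. ∎

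The energy $\mathcal E$ is $\mathcal C^2$ on clouds of distinct points with no three aligned [18, Theorem 1.2], and hence on clouds in general position. The Hessian below is taken on $\mathcal H$.

**Corollary 4.2.**

*(i) Let $Y^*$ be a critical point of $\mathcal E$ in general position, with invertible Hessian. For every sufficiently small ball $B$ around $Y^*$,*
$$\mathbb EN_p(B)\longrightarrow\big|\det\big(\tfrac{nd}2\nabla^2\mathcal E(Y^*)\big)\big|^{-1}.$$

*(ii) If $d\ge2n-1$, then for every target and all large $p$,*
$$\mathbb EN_p\ge c\,p^{k/2},\qquad k=D-\tfrac12m(3m+1)>0.$$

*Proof.* For (i), substitute $Y=Y^*+u/\sqrt p$ in Theorem 4.1. Then $x_Y\to\frac{nd}2\nabla^2\mathcal E(Y^*)u$, and $\|x_Y\|\ge c\|u\|$ on a small ball. Dominated convergence gives the limit.

For (ii), the manifold $\mathcal S$ has dimension $k$, and $Y-\Psi(Y)$ is Lipschitz near $\mathcal S$ and vanishes on it. Take $B$ centred on $\mathcal S$. The points of $B$ within distance $p^{-1/2}$ of $\mathcal S$ have volume at least $cp^{-(D-k)/2}$ and satisfy $\|x_Y\|\le C$. By Step 2 above, $f_{p,Y}(-x_Y)\ge c$ at these points. Since $f_{p,Y}\ge0$ everywhere, Step 3 gives the bound. ∎

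**Example.** In the planar two-point example of [16, §2.6], we have $Y=(y,-y)^T$, and the saddle points are $y=(\pm2/\pi,0)$. The explicit formula for $\mathcal E$ given there yields $\frac{nd}2\nabla^2\mathcal E=\operatorname{diag}(1,-1)$ at both. As $p\to\infty$, each saddle point thus carries on average exactly one strict local minimum of $\mathcal E_p$. For two points in dimension $d\ge3$, the mean number of local minima is at least $c\,p^{(d-2)/2}$.

## 5. Conclusion and Outlook

Increasing $p$ improves the approximation of $\mathcal E$ by $\mathcal E_p$, but it does not remove the local minima created by sampling. In high dimension their number grows as the square root of the number of cells. In fixed dimension they persist on average near every non-degenerate saddle point in general position.

Several questions remain open. The condition $p\le d^2/\log^4d$ comes from our proof, and Corollary 4.2 suggests that the growth continues beyond it. That corollary, however, concerns only expectations in fixed dimension. We have not tracked the dependence of the constants on $n$, nor addressed the law of the cell sizes, which is also asked for in [16]. Finally, Theorem 3.1 counts local minima without determining the total mass of their basins, which is what the BCD cutoff observed in [16] depends on.

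## References

1. J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Wiley, 2009.
2. N. Bonneel, J. Rabin, G. Peyré and H. Pfister, *Sliced and Radon Wasserstein barycenters of measures*, J. Math. Imaging Vision 51 (2015).
3. S. Boucheron, O. Bousquet and G. Lugosi, *Theory of classification: a survey of some recent advances*, ESAIM Probab. Stat. 9 (2005).
4. Y. Dandi, D. Gamarnik and L. Zdeborová, *Maximally-stable local optima in random graphs and spin glasses: phase transitions and universality*, preprint, 2023.
5. M. L. Eaton, *Group Invariance Applications in Statistics*, IMS, 1989.
6. A. M. Frieze, *On the independence number of random graphs*, Discrete Math. 81 (1990).
7. H. O. Lancaster, *Some properties of the bivariate normal distribution considered in the form of a contingency table*, Biometrika 44 (1957).
8. A. Maillard, G. Ben Arous and G. Biroli, *Landscape complexity for the empirical risk of generalized linear models*, MSML, 2020.
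9. A. Maillard, T. Bonnaire and G. Biroli, *Topological exploration of high-dimensional empirical risk landscapes: general approach, and applications to phase retrieval*, arXiv:2602.17779.
10. S. Mei, Y. Bai and A. Montanari, *The landscape of empirical risk for nonconvex losses*, Ann. Statist. 46 (2018).
11. D. Minzer, A. Sah and M. Sawhney, *On perfectly friendly bisections of random graphs*, Ann. Probab. 52 (2024).
12. A. Montanari and B. Saeed, *Topological trivialization in non-convex empirical risk minimization*, arXiv:2602.14969.
13. J. Rabin, G. Peyré, J. Delon and M. Bernot, *Wasserstein barycenter and its application to texture mixing*, SSVM, 2011.
14. E. Subag, *The complexity of spherical p-spin models: a second moment approach*, Ann. Probab. 45 (2017).
15. M. Talagrand, *Concentration of measure and isoperimetric inequalities in product spaces*, Publ. Math. IHÉS 81 (1995).
16. E. Tanguy, R. Flamary and J. Delon, *Properties of discrete sliced Wasserstein losses*, arXiv:2307.10352.
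17. E. Tanguy, R. Flamary and J. Delon, *Reconstructing discrete measures from projections. Consequences on the empirical sliced Wasserstein distance*, arXiv:2304.12029.
18. C. Vauthier, *Gradient descent convergence and second-order analysis of the Sliced-Wasserstein distance*, arXiv:2612.14031.
19. C. Vauthier, A. Korba and Q. Mérigot, *Towards understanding gradient dynamics of the Sliced-Wasserstein distance via critical point analysis*, ICML, 2025.
20. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
21. I. Waldspurger, *Phase retrieval with random Gaussian sensing vectors by alternating projections*, IEEE Trans. Inform. Theory 64 (2018).
22. P. Wang, M. Díaz and L. Jiang, *Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization*, arXiv:2611.01384.

## Appendix A. Proof of Lemma 2.3

We use the standard Gaussian, Bernstein and covering estimates of [20].

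**(R1).** Concentration of Gaussian norms and singular values shows that this property fails with probability at most $Cpe^{-cd}$.

**(R2).** For $|I|=j$, we have $\mathbb P(\|A_I\|_{\rm op}>\sqrt d+\sqrt j+t)\le e^{-t^2/2}$. Moreover,
$$\log\binom pj\le j\log(ep/j)\le jL+d.$$
Take $t^2=2(jL+2d)$ and sum over $I$. The failure probability is at most $pe^{-d}$.

**(R3).** Consider a class of sets that induces at most $\Pi$ subsets on any $2p$ points. The relative Vapnik–Chervonenkis inequality [3, Theorem 5.1] implies that, with probability at least $1-e^{-d}$, every set $B$ in the class contains at most $2p\,\mathbb P(g\in B)+C(\log\Pi+d)$ sample points. For slabs in $\mathbb R^d$ we have $\log\Pi\le CdL$ and $\mathbb P(|u\cdot g|\le t)\le t$.

**(R4).** The variables $\epsilon_i=|g_i|^2/d-1$ are independent of the $a_i$, and
$$G_\sigma(Y)-F_\sigma(Y)=\frac1p\sum_i\epsilon_i(Y-\sigma_iZ)a_ia_i^T.$$
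With probability at least $1-C/d$, the $a_i$ satisfy $S\preceq4I$, the analogue of (R2), and $\max_i|Za_i|^2\le C\log d$. Condition on such $a_i$, which also fixes the cells. For any $\gamma\in\mathbb R^p$, Bernstein's inequality gives
$$\mathbb P\Big(\Big|\sum_i\gamma_i\epsilon_i\Big|>C|\gamma|\sqrt{t/d}+C\|\gamma\|_\infty\,t/d\Big)\le2e^{-t}.$$

First take $\gamma_i=(u\cdot a_i)^2$ for a unit vector $u$. By the analogue of (R2), the $j$-th largest entry is at most $C(d/j+L)$. Hence $|\gamma|^2\le C(d^2+pL^2)\le Cd^2$. Taking $t=Cd$ and a $1/4$-net in $u$ gives $\|\sum_i\epsilon_ia_ia_i^T\|_{\rm op}\le Cd$.

Next take $\gamma_i=\langle\sigma_iZa_i,Va_i\rangle$ with $\|V\|=1$. Then $|\gamma|^2\le Cp\log d$ and $\|\gamma\|_\infty^2\le Cd\log d$. Take $t=CdL$, and a union bound over the cells and over a $1/2$-net in $V$. For every cell configuration, this gives
$$\Big\|\sum_i\epsilon_i\sigma_iZa_ia_i^T\Big\|\le C\sqrt{pL\log d}+CL\sqrt{d\log d}\le Cd,$$
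where the last inequality uses (2.3). Both union bounds fail with probability at most $e^{-d}$. Dividing by $p$ proves (R4). ∎
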